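# Buying Data without Exposing the Sellers: The Price of Hiding Privacy Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ying and Zhang showed that an untrusted analyst can learn a binary state from $N$ privacy-aware individuals for a total payment that tends to zero. Their mechanism filters out everyone except those who value privacy least, and thereby identifies those people. We determine how much of this result survives, in the same market with linear privacy costs, if the reports must also satisfy pure differential privacy for each valuation in $(0,\infty)$, against an observer who knows the state. Our lower bounds cover all finite interactive mechanisms in the local model. For signals of quality $\theta$, nothing can be learned at any price when the privacy parameter is below $\ln\frac1{2(1-\theta)}$. At every fixed parameter from this threshold upward, we find the minimum payment up to constant factors in the payment and the population size. It vanishes if and only if $F(c)/c$ is unbounded, where $F$ is the CDF of the valuations. For a weaker guarantee that hides only the approximate size of a valuation, we find the exact threshold, the order of the limiting payment, and tight rates for power-law $F$. With log-normal valuations, no fixed guarantee of either kind allows the payment to vanish.

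## 1 Introduction

A market for private data can reveal two things about a seller: her data, and how cheaply she is willing to part with it. The second can be sensitive too. A very low price may indicate financial distress, and it tells later buyers whom to approach.

We study this issue in the market of Wang, Ying and Zhang [18]. An analyst wants to learn a binary state $W$. Each of $N$ individuals holds a private signal that equals $W$ with probability $\theta>1/2$. Individual $i$ perturbs her signal before reporting it, and bears a cost $C_i\epsilon$ if her report has differential privacy level $\epsilon$. The valuations $C_i$ are private and are drawn independently from a CDF $F$.

The mechanism of [18] uses negative payments to make pure noise unprofitable. Only a bounded expected number of individuals participate, and the total payment tends to zero. It is $O(N^{-1/a})$ when $F(c)=\Theta(c^a)$ near zero.

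**Privacy of valuations.** Privacy loss in [18] is measured conditional on the valuation. The authors note that exact valuations are not revealed. However, participation proves that an individual lies in the lowest $O(1/N)$ quantile of $F$. We ask whether this disclosure can be removed.

We require that changing a valuation from $c$ to $c'$ change the log-probability of any transcript, given $W$, by at most
$$\kappa+\lambda\,|\ln(c/c')|.$$
With $\lambda=0$, this is $\kappa$-differential privacy for the valuation. With $\lambda>0$, an observer may learn its order of magnitude.

**Main Results.** We address two questions. Which equilibria can hide valuations? What must the analyst pay to learn from them?

- **Behavior of individuals.** In every equilibrium that hides valuations, each individual's privacy level follows one schedule, up to a scale parameter, and imitating a seller with pure noise is never penalized. This yields an explicit threshold $\kappa^*(\lambda)>0$. Below it, the transcript is independent of $W$. At or above it, one round of one-bit reports meets any accuracy goal in a large enough population (Theorems 2–4).

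- **Tradeoff between valuation privacy and cost.** A cheap seller must hide among people who send noise, which dilutes her report. We quantify the dilution and obtain the order of the limiting payment for every admissible $F$ (Theorem 1). For $F(c)=\Theta(c^a)$ and fixed $\kappa\ge\kappa^*(\lambda)$, the rate $N^{-1/a}$ survives exactly when $\lambda>a$, and the payment vanishes exactly when $\lambda>a-1$. For log-normal valuations, the example used in [18], it vanishes for no fixed $(\kappa,\lambda)$.

- **The effect of negative payments.** Negative payments can no longer filter, but they still remove the rent of those who send noise (Theorem 6). For $\lambda=0$, fixed $\kappa\ge\kappa^*(0)$ and $F(c)=\Theta(c^a)$, the payment can vanish exactly when $a<1$ if they are allowed, and exactly when $a<1/2$ if they are not.

**Related Work.** The closest work is [18], which builds on the known-cost model of [19]. Our payment rule adapts their comparison with the other individuals' reports. Fallah et al. [8] also buy locally private data, from users who report their privacy sensitivities to the platform.

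Ghosh and Roth [10] proved an impossibility result for unbounded valuations that may be correlated with the data, and Nissim, Vadhan and Xiao [14] strengthened it. Positive results under further assumptions appear in [9,14]. These papers assume a trusted analyst. Chaudhuri and Courtade [5] protect data and privacy demands jointly, also with a trusted server. They remark that withholding privacy levels in the local model makes useful reports hard to tell from noise. Eilat, Eliaz and Mu [7] study screening under a relative-entropy limit on what the designer learns about types. To our knowledge, the cost of hiding valuations from an untrusted data buyer has not been determined before.

Our definition combines metric privacy [4] with the distributional viewpoint of [13]. The decomposition of a private strategy into randomized response and post-processing is known [12,16]. The product structure of transcripts is a standard tool for interactive lower bounds [3,11]. For $\lambda=0$, the dilution is quadratic, as in the contraction inequalities of [6] and the square-root law of covert communication [1].

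## 2 Model

**Players and prior distributions.** The individuals $1,\dots,N$ are risk-neutral. The state $W\in\{0,1\}$ has prior $P_W$, with $p=\min_wP_W(w)>0$. Given $W$, the signals $S_i\in\{0,1\}$ are independent and equal $W$ with probability $\theta\in(1/2,1)$. Write
$$d=2\theta-1,\qquad \rho=\frac{1+d}{1-d}.$$
The types $C_i>0$ are i.i.d. and independent of the state and signals. As in [18], their CDF $F$ is continuous and $F(c)>0$ for all $c>0$. These distributions are common knowledge. We call $F$ a *power law with exponent* $a>0$ if $F(c)=\Theta(c^a)$ as $c\to0$.

**Mechanisms.** A mechanism is a finite extensive-form game with perfect recall. The analyst commits to her moves, which depend only on the history and on fresh coins. She sees the whole transcript $X$, including who sent each message. She pays $R_i(X)\in\mathbb R$ to individual $i$ and outputs an estimate $\psi(X)$ of $W$. Each individual can opt out, ignoring her signal and receiving zero. One simultaneous round of reports in $\{0,1,\perp\}$, as in [18], is a special case.

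**Types and strategies.** Individual $i$ chooses a behavior strategy for each signal $s$ and type $c$, measurably in $c$, and uses her own independent coins. Let $r_i(x\mid s,c)$ be the product of the probabilities of her moves along transcript $x$. A function of $x$ obtained in this way is called a *plan*. With $r_0$ denoting the analyst's factor,
$$\mathbb P(X=x\mid \mathbf S=\mathbf s,\mathbf C=\mathbf c)=r_0(x)\prod_{i=1}^N r_i(x\mid s_i,c_i).\tag{1}$$

**Payoff functions.** The privacy level of type $c$ is
$$\zeta_i(c)=\max_x\left|\ln\frac{r_i(x\mid1,c)}{r_i(x\mid0,c)}\right|,\qquad\text{with }0/0=1.$$
Her payoff is $\mathbb E[R_i\mid C_i=c]-c\,\zeta_i(c)$. For one round, these are the definitions of [18]. A profile is a *Bayesian Nash equilibrium* if no type $c>0$ of any individual gains by changing her strategy.

We often use $t_i(c)=\tanh(\zeta_i(c)/2)$ in place of $\zeta_i(c)$. It satisfies
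$$|r_i(x\mid1,c)-r_i(x\mid0,c)|\le t_i(c)\,\big(r_i(x\mid1,c)+r_i(x\mid0,c)\big).\tag{2}$$

**Valuation privacy.** Averaging over the signal in state $w$ gives
$$\ell_i(x\mid w,c)=\theta\,r_i(x\mid w,c)+(1-\theta)\,r_i(x\mid1-w,c).$$

**Definition 1.** For finite $\kappa,\lambda\ge0$, a profile is *$(\kappa,\lambda)$-valuation private* if, for all $i,x,w$ and all $c,c'>0$,
$$\ell_i(x\mid w,c)\le e^{\kappa+\lambda|\ln(c/c')|}\,\ell_i(x\mid w,c').$$

By (1), this protects $C_i$ from an observer who knows the transcript, the state and everything about the other individuals, however they behave. Like the equilibrium condition, it is imposed on all of $(0,\infty)$, even if $F$ has smaller support.

**Mechanism Design.** The accuracy goal is $\mathbb P(\psi(X)\ne W)\le\delta$. Throughout, $0<\delta\le p/4$ and $L=\ln(1/\delta)$. Let $\mathrm{OPT}_N$ be the infimum of the total expected payment over all mechanisms and all their $(\kappa,\lambda)$-valuation private equilibria that meet the goal. Let $\mathrm{OPT}_N^+$ be the same infimum for nonnegative payments. An empty infimum is $+\infty$. Both quantities are nonincreasing in $N$.

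## 3 Order-Optimal Mechanisms

Define
$$h(t)=\ln\frac{(1-t^2)^\lambda}{1-dt},\qquad \kappa^*=\kappa^*(\lambda)=\sup_{0\le t<1}h(t).$$
Since $h(0)=0$ and $h'(0)=d$, we have $0<\kappa^*(\lambda)\le\kappa^*(0)=\ln\frac1{2(1-\theta)}$. Next, let
$$G(c)=\int_c^\infty(c/y)^\lambda\,dF(y),\qquad H(c)=F(c)+e^{-\kappa}G(c),$$
$$\omega(c)=\frac{F(c)}{H(c)},\qquad I(c)=F(c)\,\omega(c).$$

To interpret these, suppose that the types below $c$ sell. Valuation privacy forces higher types to imitate them occasionally, so a fraction of about $H(c)$ of the population looks like a seller. A share $\omega(c)$ of those are real sellers. One individual then supplies about $I(c)$ units of information, at a price of about $c/\omega(c)$ per unit. This suggests defining
$$\Phi(n)=\inf\left\{\frac c{\omega(c)}:\ nI(c)\ge1\right\},\qquad \Phi(\infty)=\inf_{c>0}\frac c{\omega(c)}.$$
Note that $\Phi(n)$ decreases to $\Phi(\infty)$.

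**Theorem 1.** *If $\kappa<\kappa^*(\lambda)$, then $\mathrm{OPT}_N=\infty$ for every $N$. If $\kappa\ge\kappa^*(\lambda)$, then*
$$\frac LK\,\Phi(\infty)\le \mathrm{OPT}_N\le KL\,\Phi\!\left(\frac N{KL}\right),\tag{3}$$
*where $K$ depends only on $\theta,P_W,\kappa,\lambda$. If in addition $\lambda=0$, then*
$$\mathrm{OPT}_N\ge\frac LK\,\Phi\!\left(\frac{KN}L\right).\tag{4}$$
*If $F$ is a power law, then (3) and (4) hold for every $\lambda\ge0$ and $\kappa\ge\kappa^*(\lambda)$, with $K$ depending only on $\theta,P_W,\lambda,F$.*

We write $\asymp$ for equality up to constant factors.

**Corollary 1.** *Fix $\theta,P_W,\delta,F,\lambda$. Let $\kappa\ge\kappa^*(\lambda)$ be fixed, except in part 4, and let $N\to\infty$.*

1. *For $\lambda=0$, $\mathrm{OPT}_N\to0$ if and only if $\sup_{c>0}F(c)/c=\infty$.*
2. *If $F$ is log-normal, $\mathrm{OPT}_N$ is bounded away from zero.*
3. *If $F$ is a power law with exponent $a$, then*
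$$\mathrm{OPT}_N\asymp\begin{cases}1,&\lambda\le a-1,\\ N^{-(1+\lambda-a)/(2a-\lambda)},&a-1<\lambda<a,\\ N^{-1/a}(\ln N)^{1+1/a},&\lambda=a,\\ N^{-1/a},&\lambda>a.\end{cases}$$
4. *For such an $F$ and $\lambda=0$, uniformly over $\kappa\ge\kappa^*(0)$,*
$$\mathrm{OPT}_N\asymp N^{-1/a}\max\{1,Ne^{-\kappa}\}^{(1+\min\{a,1\})/(2a)}.$$

In the setting of part 4, keeping the rate of [18] therefore requires $\kappa\ge\ln N-O(1)$.

We now give the mechanism behind the upper bounds. Assume $\kappa\ge\kappa^*$. The parameters are a threshold $b>0$ and a number of invitations $n$ with $2\le n\le N$. Put
$$\tau_b(c)=\sqrt{\max\{1-c/b,0\}},\qquad T=\int\tau_b\,dF,\qquad q=\tfrac12F(b)+\tfrac12e^{\kappa^*-\kappa}G(b).$$
Then $0<T\le F(b)\le2q\le1$. Let $\pi_1$ and $\pi_0$ be the probabilities that a binomial variable with $n-1$ trials is at least $(n-1)q$, for success probabilities $q+dT/2$ and $q-dT/2$ respectively. We have $\pi_1>\pi_0$.

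**Payment Mechanism $\mathbf R^{(n,b)}$**

1. Invite $n$ individuals. The others send nothing and receive nothing.
2. Each invited individual reports $X_i\in\{0,1,\perp\}$, where $\perp$ means opting out.
3. Set $M_{-i}=1$ if at least $(n-1)q$ of the other reports equal $1$, and $M_{-i}=0$ otherwise. Let $\widehat W_i=(M_{-i}-\pi_0)/(\pi_1-\pi_0)$.
4. With $\chi(1)=1$, $\chi(0)=-1$ and $\chi(\perp)=0$, pay
$$R_i=\frac bd\,\chi(X_i)\left(\frac{\widehat W_i}{P_W(1)}-\frac{1-\widehat W_i}{P_W(0)}\right).$$
5. Output $\psi=1$ if at least $nq$ reports equal $1$, and $\psi=0$ otherwise.

## 4 Bayesian Nash Equilibrium

We first describe an equilibrium of this mechanism, and then show that its main features are forced.

**Theorem 2.** *For $\kappa\ge\kappa^*$, the following strategies of the invited individuals form a $(\kappa,\lambda)$-valuation private Bayesian Nash equilibrium of $\mathbf R^{(n,b)}$.*

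- *A type $c<b$ (a seller) reports her signal with probability $(1+\tau_b(c))/2$, and the opposite bit otherwise.*
- *A type $c\ge b$ (a decoy) ignores her signal. She reports $1$ with probability $\mu(c)/2$ and $0$ otherwise, where $\mu(c)=e^{\kappa^*-\kappa}(b/c)^\lambda$.*

*The expected payment to an invited individual of type $c$ is $2b\,\tau_b(c)$.*

In the next statement, $\tau_0$ is identically zero.

**Theorem 3.** *Consider a $(\kappa,\lambda)$-valuation private equilibrium of any mechanism. For each $i$ there are $u_i,b_i\ge0$ with the following properties.*

1. *Every plan that she uses in equilibrium, if followed regardless of her signal, earns expected payment exactly $u_i$.*
2. *For all $c>0$, $t_i(c)=\tau_{b_i}(c)$ and $\mathbb E[R_i\mid C_i=c]=u_i+2b_i\tau_{b_i}(c)$.*
3. *If her payments are nonnegative, then $u_i\ge2b_i$.*
4. *If $b_i>0$, then $\kappa\ge\kappa^*(\lambda)$.*

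*In particular, if $\kappa<\kappa^*(\lambda)$, the transcript is independent of $W$.*

The proofs are in Appendices A and B. The schedule in part 2 is the schedule $\xi$ of [18] with its quality parameter set to zero, which is exactly the value at which noise stops being fined. Part 1 shows that the indifference of the decoys in Theorem 2 is unavoidable.

The threshold $\kappa^*$ comes from incentives. Once anyone is paid to use her signal, the lowest types report it almost truthfully. Their agreement with $W$ then distinguishes them from the decoys.

## 5 Accuracy and Payment

**Parameter Selection Procedure.** Choose any $c>0$. Set $b=2c$ and $n=1+\lceil16qL/(d^2T^2)\rceil$.

**Theorem 4.** *Let $\kappa\ge\kappa^*$ and $K_0=60/((1-d)d^2)$. The procedure gives $n\le K_0LH(2c)/F(c)^2$. If $n\le N$, the equilibrium of Theorem 2 meets the accuracy goal, with total expected payment at most $K_0Lc\,H(2c)/F(c)$.*

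The converse does not use the equilibrium conditions. It therefore applies even to an analyst who can verify signals and dictate strategies, provided she compensates the privacy costs and the transcript still has the form (1).

**Theorem 5.** *Consider any $(\kappa,\lambda)$-valuation private profile that meets the accuracy goal. Its total expected privacy cost $V=\sum_i\mathbb E[C_i\zeta_i(C_i)]$ satisfies*
$$V\ge L\,\Phi(\infty)/K.$$
*If $\lambda=0$ or $F$ is a power law, then also $V\ge L\,\Phi(KN/L)/K$. Here $K$ depends only on $\theta,P_W,\lambda$, and on $F$ in the power-law case.*

These are proved in Appendices C and D.

*Proof of Theorem 1.* If $\kappa<\kappa^*$, Theorem 3 shows that the error probability is at least $p>\delta$. In any equilibrium, the option to opt out makes the total expected payment at least $V$. So Theorem 5 gives the lower bounds.

For the upper bound, $F(c)+G(c)=\mathbb E\min\{1,(c/C_1)^\lambda\}$, and hence
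$$H(2c)\le F(2c)+G(2c)\le 2^\lambda\big(F(c)+G(c)\big)\le2^\lambda e^\kappa H(c).$$
For a power law, $F(2c)/F(c)$ is bounded and $G(2c)\le2^\lambda G(c)$, so $H(2c)/H(c)$ is bounded uniformly in $\kappa$ as well. In both cases, Theorem 4 uses at most $KL/I(c)$ individuals and pays at most $KLc/\omega(c)$. Take the infimum over $c$ with $KL/I(c)\le N$. ∎

Finally, we isolate the contribution of negative payments.

**Theorem 6.** *Let $\kappa\ge\kappa^*$ and $\Psi=\inf_{c>0}c/I(c)$. Up to factors depending only on $\theta,P_W,\kappa,\lambda$,*
$$\lim_{N\to\infty}\mathrm{OPT}_N^+\asymp L\Psi.$$

For $\lambda=0$ and fixed $\kappa\ge\kappa^*$, the limiting payment is thus of order $L\inf_c c/F(c)$ with negative payments, and of order $L\inf_c c/F(c)^2$ without them. Theorem 6 and Corollary 1 are proved in Appendices E and F.

## 6 Conclusions

For many valuation distributions, the vanishing cost in [18] depends on revealing who the cheap sellers are. Hiding them is impossible below an exact privacy threshold. At or above the threshold it is possible, and the limiting cost is governed by the share of real sellers among those who look like sellers.

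Our payment bounds do not identify leading constants. For $\lambda>0$, the matching finite-population lower bound is proved only for power laws. As in [18], the upper bounds hold at one equilibrium among several. Approximate differential privacy, anonymous channels and cryptographic aggregation lie outside the model.

# APPENDIX

## A Proof of Theorem 2

**Step 1: Best responses.** Under the stated strategy, a report equals $1$ with probability $q+dT/2$ in state $1$, and $q-dT/2$ in state $0$. Hence $\mathbb E[\widehat W_i\mid W]=W$.

Fix any strategy for type $c$ of individual $i$. Given $W$, her report is independent of $\widehat W_i$. Her expected payment is therefore
$$\frac bd\big(\mathbb E[\chi(X_i)\mid W=1]-\mathbb E[\chi(X_i)\mid W=0]\big)=b\big(\mathbb E[\chi(X_i)\mid S_i=1]-\mathbb E[\chi(X_i)\mid S_i=0]\big).$$
If her privacy level is $2\operatorname{artanh}t$, summing (2) over her three possible reports bounds this by $2bt$. Equality holds for symmetric randomized response. It also holds, with $t=0$, for every strategy that ignores the signal.

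The function
$$t\mapsto 2bt-2c\operatorname{artanh}t\tag{5}$$
is strictly concave on $[0,1)$ and has derivative $2b-2c/(1-t^2)$. Its unique maximizer is $\tau_b(c)$. This proves the equilibrium property and the payment formula.

**Step 2: Valuation privacy.** No type reports $\perp$. Fix a state and two types $c<c'$.

*Two sellers.* Let $t=\tau_b(c)>t'=\tau_b(c')$. The report probabilities are $(1\pm dt)/2$ and $(1\pm dt')/2$. Since $\frac{1+dt}{1+dt'}\le\frac{1-dt'}{1-dt}$, the largest absolute log-ratio is
$$\ln\frac{1-dt'}{1-dt}=h(t)-h(t')+\lambda\ln\frac{c'}c.$$
The derivative $h'(t)$ has the sign of $d-2\lambda t+(2\lambda-1)dt^2$. For $\lambda=0$, this is positive on $[0,1)$. For $\lambda>0$, it is positive at $0$ and negative at $1$, so it changes sign once. Thus $h$ rises from $h(0)=0$ and then possibly falls. It follows that $h(t)-h(t')\le\kappa^*\le\kappa$.

*A seller and a decoy.* Taking $t'=0$ above shows that the seller's probabilities are within a factor $e^{\kappa^*}(b/c)^\lambda$ of a fair coin's. The decoy's are within a factor $1/\mu(c')$ of a fair coin's, because $1\le2-\mu\le1/\mu$ for $\mu\in(0,1]$. The product of these factors is $e^\kappa(c'/c)^\lambda$.

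*Two decoys.* Write $\mu=\mu(c)\ge\mu'=\mu(c')$. The ratio for report $1$ is $\mu/\mu'=(c'/c)^\lambda$. For report $0$ we have $1\le(2-\mu')/(2-\mu)\le\mu/\mu'$, since $z(2-z)$ increases on $[0,1]$. ∎

## B Proof of Theorem 3

**Lemma 1.** *An affine combination of an individual's plans that is nonnegative at every transcript is again a plan.*

*Proof.* We use the sequence form [17]. Under perfect recall, the weights that behavior strategies assign to a player's move sequences are exactly the nonnegative solutions of the following linear system. The empty sequence has weight one. At each information set, the weights of the one-move extensions sum to the weight of the sequence leading there.

An affine combination solves the same system. Every sequence either is her complete sequence in some transcript or leads to one of her information sets. Nonnegativity therefore passes from transcripts to all sequences by backward induction. ∎

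Fix $i$ and the others' equilibrium strategies, and drop the index $i$. The set of plans is compact.

**Step 1: Decomposition.** Let $A_s(r)$ be the expectation of $R_i\mathbf 1\{S_i=s\}$ when she uses plan $r$ after signal $s$. By (1), $A_s$ is linear in $r$ and does not depend on her type. Put $\alpha=A_1+A_0$ and $\beta=A_1-A_0$.

Suppose she uses plans $r^1,r^0$ after signals $1,0$, with privacy level $2\operatorname{artanh}t$. In equilibrium this level is finite, so $t<1$. If $t>0$, define
$$r^\pm=\frac{r^1+r^0}2\pm\frac{r^1-r^0}{2t}.$$
These are plans by (2) and Lemma 1. If $t=0$, put $r^\pm=r^1$. In both cases,
$$r^1=\tfrac{1+t}2r^++\tfrac{1-t}2r^-,\qquad r^0=\tfrac{1-t}2r^++\tfrac{1+t}2r^-,\tag{6}$$
and her expected payment is
$$\tfrac12\big(\alpha(r^+)+\alpha(r^-)\big)+\tfrac t2\big(\beta(r^+)-\beta(r^-)\big).\tag{7}$$
Conversely, any plans $r^\pm$ and any $t\in[0,1)$ define, through (6), a strategy with payment (7) and privacy level at most $2\operatorname{artanh}t$.

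**Step 2: Noise is not penalized.** Let $u=\max_r\alpha(r)$. Opting out shows that $u\ge0$. A type $c^\circ>\max_r|\beta(r)|$ earns less than $u$ from any strategy with $t>0$, by (7) and $\operatorname{artanh}t\ge t$. So this type uses a single plan $r^\circ$ after both signals, and $\alpha(r^\circ)=u$.

Let $\mathcal Q$ be the set of plans that vanish wherever $r^\circ$ does. For $r\in\mathcal Q$ and small $\eta>0$, Lemma 1 shows that $r^\circ+\eta(r^\circ-r)$ is a plan. Maximality of $\alpha(r^\circ)$ then forces $\alpha(r)=u$.

If $r^\circ(x)=0$, valuation privacy gives $\ell(x\mid w,c)=0$ for every $c$. Since $0<\theta<1$, both of type $c$'s plans vanish at $x$. Hence the plans $r^1,r^0,r^\pm$ of every type belong to $\mathcal Q$. This proves part 1.

**Step 3: The schedule.** Define $b$ by $4b=\max_{\mathcal Q}\beta-\min_{\mathcal Q}\beta$. By (7), type $c$'s equilibrium payoff is at most $u$ plus the value of (5) at her own $t$. She can secure $u$ plus the maximum of (5), by taking $r^+$ and $r^-$ to maximize and minimize $\beta$ on $\mathcal Q$.

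Therefore $t=\tau_b(c)$, her payment is $u+2bt$, and
$$\beta(r^+)-\beta(r^-)=4b\quad\text{whenever }t>0.\tag{8}$$
This proves part 2. If payments are nonnegative, then $A_0,A_1\ge0$. So $|\beta|\le\alpha\le u$ and $4b\le2u$, which is part 3.

**Step 4: The threshold.** Suppose $b>0$. Fix $t\in(0,1)$ and let $c=b(1-t^2)$, so that $\tau_b(c)=t$. Write $\ell_w=\ell(\cdot\mid w,c)\in\mathcal Q$. By (6), $\ell_1-\ell_0=dt\,(r^+-r^-)$. Thus (8) gives
$$\beta(\ell_1)-\beta(\ell_0)=4bdt.$$

Type $b$ uses a single plan $r^*\in\mathcal Q$ after both signals. Take any $\gamma$ with $0<\gamma<e^{-\kappa}(1-t^2)^\lambda$. Valuation privacy gives $\ell_w\ge\gamma r^*$ for both $w$. By Lemma 1, both functions $(\ell_w-\gamma r^*)/(1-\gamma)$ lie in $\mathcal Q$. Their $\beta$-values differ by at most $4b$, so $dt\le1-\gamma$.

Letting $\gamma$ increase to its bound gives $e^{-\kappa}(1-t^2)^\lambda\le1-dt$, that is, $\kappa\ge h(t)$. Taking the supremum over $t$ proves part 4.

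If $\kappa<\kappa^*$, then every $b_i$ is zero, and every type ignores her signal. By (1), $X$ is independent of $W$. ∎

## C Proof of Theorem 4

The binary relative entropy satisfies $D(x\|y)\ge(x-y)^2/(2\max\{x,y\})$, and $q+dT/2\le2q$. By the Chernoff bound, comparing the number of ones among $k$ reports with $kq$ misidentifies either state with probability at most
$$\exp\!\big(-kd^2T^2/(16q)\big).$$
For $k\ge n-1$ this is at most $\delta$. Hence the accuracy goal is met, and also
$$\pi_1-\pi_0\ge1-2\delta\ge3/4.\tag{9}$$

Since $T\le 2q$, $T\le1$ and $L\ge1$, the quantity $16qL/(d^2T^2)$ is at least $8$. Also $2q\le e^{\kappa^*}H(b)\le H(2c)/(1-d)$. Thus
$$n\le\frac{20qL}{d^2T^2}\le\frac{10LH(2c)}{(1-d)d^2T^2}.$$
By Theorem 2, the total expected payment is $2bTn=4cTn$. Finally, $T\ge F(c)/\sqrt2$, because $\tau_{2c}\ge1/\sqrt2$ on $(0,c]$. Substitution gives both bounds. ∎

## D Proof of Theorem 5

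We need an elementary estimate for power laws.

**Lemma 2.** *Let $F$ be a power law with exponent $a$. Let $J(c)$ equal $c^{\lambda-a}$, $\ln(1/c)$ or $1$, according as $\lambda<a$, $\lambda=a$ or $\lambda>a$. There is $c_1\in(0,1/2)$ such that, uniformly in $\kappa\ge0$ and $0<c\le c_1$,*
$$\omega(c)\asymp\frac1{1+e^{-\kappa}J(c)}.$$
*Consequently $I(2^{-j}c)=O(2^{-ja}I(c))$, uniformly in $\kappa$, $c\le c_1$ and $j\ge0$.*

*Proof.* Choose a constant $B$ so large that $F(By)-F(y)\asymp y^a$ for small $y$. While $B^kc$ stays below a fixed small constant, the interval $(B^kc,B^{k+1}c]$ contributes $\asymp c^aB^{k(a-\lambda)}$ to $G(c)$. The remaining mass contributes $O(c^\lambda)$. Summing gives $G(c)/F(c)\asymp J(c)$, which proves the first claim. The second follows because $J$ is nonincreasing. ∎

**Step 1: Accuracy requires information.** Let $P_w$ be the law of $X$ in state $w$, and let $\mathbb E_1$ denote expectation under $P_1$. Put
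$$m_i(x,c)=\frac{r_i(x\mid1,c)+r_i(x\mid0,c)}2,\qquad \Delta_i(x,c)=\frac{r_i(x\mid1,c)-r_i(x\mid0,c)}2.$$
Then $\ell_i=m_i\pm d\Delta_i$, with the upper sign in state $1$. Let $\bar m_i(x)=\int m_i(x,c)\,dF(c)$. When $\bar m_i(x)>0$, define a probability measure and a number by
$$\nu_{i,x}(dc)=\frac{m_i(x,c)}{\bar m_i(x)}\,dF(c),\qquad v_i(x)=\frac{\int\Delta_i(x,c)\,dF(c)}{\bar m_i(x)}.$$
Transcripts with $\bar m_i(x)=0$ have probability zero in both states and are ignored. By (1) and (2),
$$P_w(x)=r_0(x)\prod_i\bar m_i(x)\big(1\pm d\,v_i(x)\big),\qquad |v_i(x)|\le\int t_i(c)\,\nu_{i,x}(dc)\le1.$$

Let $Z_i=(1-d\,v_i)/(1+d\,v_i)$. The measure $Z_iP_1$ is the law of the transcript when $i$'s signal is drawn as in state $0$ and all other signals as in state $1$. So $\mathbb E_1Z_i=1$. Using $-\ln z\le1/z-1$, we get
$$D(P_1\|P_0)=\sum_i\mathbb E_1[-\ln Z_i]\le\sum_i\mathbb E_1\!\left[Z_i+\frac1{Z_i}-2\right]\le\frac{4d^2}{1-d^2}\sum_i\mathbb E_1v_i^2.$$

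The Bretagnolle–Huber inequality [2,15] states that the two error probabilities of any test sum to at least $\frac12e^{-D(P_1\|P_0)}$. Here they sum to at most $\delta/p$. Since $\delta\le p/4$,
$$D(P_1\|P_0)\ge\ln\frac p{2\delta}\ge\frac L{\log_2(4/p)}.$$
Hence, for a constant $K_1=K_1(\theta,P_W)$,
$$L\le K_1\sum_i\mathbb E_1v_i^2.\tag{10}$$

In state $1$, the posterior of $C_i$ given $X=x$ has density $(m_i+d\Delta_i)/(\bar m_i(1+d\,v_i))$ with respect to $F$. This posterior is at least $\nu_{i,x}/\rho$. Averaging over $x$ gives, for every measurable $f\ge0$,
$$\mathbb E_1\int f(c)\,\nu_{i,X}(dc)\le\rho\int f\,dF.\tag{11}$$

**Step 2: Privacy limits the weight on low types.** Fix $i,x$, write $\nu=\nu_{i,x}$, and let $g(c)=m_i(x,c)/\bar m_i(x)$. Since $m_i$ is the average of $\ell_i$ over the two states, $g$ satisfies the inequality of Definition 1.

Fix $c>0$. Let $z=\nu((c/2,c])$, and let $\bar g$ be the supremum of $g$ on $(c/2,c]$. Then $\bar g\ge z/F(c)$. For $y>c$, privacy gives $g(y)\ge e^{-\kappa}2^{-\lambda}(c/y)^\lambda\bar g$. Therefore
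$$1\ge z+\nu((c,\infty))\ge z+2^{-\lambda}z\,\frac{e^{-\kappa}G(c)}{F(c)}\ge2^{-\lambda}z\,\frac{H(c)}{F(c)}.$$
That is,
$$\nu((c/2,c])\le2^\lambda\omega(c).\tag{12}$$
For $\lambda=0$, the same argument applies to the whole interval $(0,c]$ and gives $\nu((0,c])\le\omega(c)$.

**Step 3: Information requires cost.** Fix $c_0\ge0$ such that $\varphi=\inf_{c>c_0}c/\omega(c)$ is positive. For $c>c_0$, apply (12) at those points $2^{-j}c$, $j\ge0$, that exceed $c_0$. This gives
$$\nu((c_0,c])\le2^\lambda\sum_{j\ge0}\frac{2^{-j}c}\varphi=\frac{2^{\lambda+1}c}\varphi.$$
Expand the square below as a double integral, order the two types, and bound $t_i$ at the smaller type by $1$:
$$\left(\int_{(c_0,\infty)}t_i(c)\,\nu(dc)\right)^2\le2\int_{(c_0,\infty)}t_i(c)\,\nu((c_0,c])\,\nu(dc)\le\frac{2^{\lambda+2}}\varphi\int c\,t_i(c)\,\nu(dc).$$
Now split the bound on $|v_i|$ at $c_0$. Using (10), (11) and $2t_i\le\zeta_i$, we obtain
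$$L\le2K_1\sum_i\mathbb E_1\big[\nu_{i,X}((0,c_0])^2\big]+\frac{2^{\lambda+2}\rho K_1}\varphi\,V.\tag{13}$$
Taking $c_0=0$ proves the first claim when $\Phi(\infty)>0$. Otherwise that claim is trivial.

**Step 4: The lowest types are too rare.** By (11) and (12),
$$\mathbb E_1\big[\nu_{i,X}((c/2,c])^2\big]\le2^\lambda\rho\, I(c).$$
Minkowski's inequality then gives, for every $F$,
$$\Big(\mathbb E_1\big[\nu_{i,X}((0,c])^2\big]\Big)^{1/2}\le\sqrt{2^\lambda\rho}\,\sum_{j\ge0}\sqrt{I(2^{-j}c)}.\tag{14}$$

If $\lambda=0$ or $F$ is a power law, there is $K_2\ge1$, independent of $\kappa$, such that
$$\mathbb E_1\big[\nu_{i,X}((0,c])^2\big]\le K_2I(c)\qquad\text{for all }c>0.\tag{15}$$
For $\lambda=0$, take $K_2=\rho$, by (11) and the last line of Step 2. For a power law and $c\le c_1$, use (14) and Lemma 2. For $c>c_1$, use $I(c)\ge F(c)^2\ge F(c_1)^2$.

Set $\eta=L/(4K_1K_2N)$. By (10), $L\le K_1N$, so $\eta<1$. The function $I$ is continuous and satisfies $F^2\le I\le F$. Hence $c_0=\sup\{c:I(c)<\eta\}$ is positive and finite, and $I(c_0)=\eta$. Every $c>c_0$ has $I(c)\ge\eta$, so $\varphi\ge\Phi(1/\eta)$. Also $\varphi\ge c_0>0$.

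By (15), the first term on the right of (13) is at most $L/2$. We conclude that
$$V\ge\frac L{2^{\lambda+3}\rho K_1}\,\Phi\!\left(\frac{4K_1K_2N}L\right).\qquad∎$$

## E Proof of Theorem 6

For the lower bound, we may assume $\Psi>0$. By Theorem 3, $t_i$ vanishes above $b_i$, so $|v_i(x)|\le\nu_{i,x}((0,b_i])$. Substituting $I(y)\le y/\Psi$ in (14) gives
$$\mathbb E_1v_i^2\le12\cdot2^\lambda\rho\,b_i/\Psi.$$
With nonnegative payments, Theorem 3 also gives $\mathbb ER_i\ge u_i\ge2b_i$. By (10), the total expected payment is at least $L\Psi/(6\cdot2^\lambda\rho K_1)$.

For the upper bound, fix $c>0$ and take the mechanism of Theorem 4. By (9), both $|\widehat W_i|$ and $|1-\widehat W_i|$ are at most $4/3$. So $|R_i|\le3b/(dp)$. Add $3b/(dp)$ to the payment of each invited individual who reports a bit. All payments are now nonnegative.

The strategies of Theorem 2 collect this bonus with certainty, and no deviation collects more of it. They therefore remain an equilibrium. For $N\ge n$, the total expected payment is
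$$O(nb)=O\big(Lc\,H(2c)/F(c)^2\big)=O\big(Lc/I(c)\big).$$
Let $N\to\infty$ and take the infimum over $c$. ∎

## F Proof of Corollary 1

By (3), $\mathrm{OPT}_N\to0$ if and only if $\Phi(\infty)=0$. Since $c/\omega(c)\ge c$, only small $c$ can make $\Phi$ small.

*Part 1.* For $\lambda=0$, we have $e^{-\kappa}\le H\le1$. So $c/\omega(c)\asymp c/F(c)$.

*Part 2.* For $c\le1$, we have $H(c)\ge e^{-\kappa}c^\lambda\int_1^\infty y^{-\lambda}\,dF(y)$. A log-normal CDF is $O(c^k)$ at zero for every $k$. Thus $c/\omega(c)\to\infty$ as $c\to0$, and $\Phi(\infty)>0$.

*Part 3.* Apply Lemma 2 with $\kappa$ fixed.

- If $\lambda<a$, then $I(c)\asymp c^{2a-\lambda}$ and $c/\omega(c)\asymp c^{1+\lambda-a}$.
- If $\lambda=a$, then $I(c)\asymp c^a/\ln(1/c)$ and $c/\omega(c)\asymp c\ln(1/c)$.
- If $\lambda>a$, then $I(c)\asymp c^a$ and $c/\omega(c)\asymp c$.

For $\lambda\le a-1$, this gives $\Phi(n)\asymp1$ for large $n$. Otherwise the infimum is attained, up to constants, at the smallest feasible $c$. In the three cases, this has order $n^{-1/(2a-\lambda)}$, $(\ln n/n)^{1/a}$ and $n^{-1/a}$ respectively. Substitute in (3) and (4).

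*Part 4.* Lemma 2 gives, uniformly in $\kappa$ and for $c\le c_1$,
$$I(c)\asymp\min\{c^a,e^\kappa c^{2a}\},\qquad c/\omega(c)\asymp\max\{c,e^{-\kappa}c^{1-a}\}.$$
For large $n$, the minimizing $c$ and the value of $\Phi(n)$ are as follows, up to constants.

- If $e^\kappa\ge n$, then $c\asymp n^{-1/a}$ and $\Phi(n)\asymp n^{-1/a}$.
- If $e^\kappa<n$ and $a\ge1$, then $c\asymp e^{-\kappa/a}$ and $\Phi(n)\asymp e^{-\kappa/a}$.
- If $e^\kappa<n$ and $a<1$, then $c\asymp(ne^\kappa)^{-1/(2a)}$ and $\Phi(n)\asymp n^{-1/a}(ne^{-\kappa})^{(1+a)/(2a)}$.

For power laws, the constants in (3) and (4) do not depend on $\kappa$, so the stated formula follows. ∎
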